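# The Limits of Feature-Based Losses for Neural Conditional Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Conditional Probability (NCP) fits a rank-$d$ model of a compact conditional expectation operator by least squares, while its guarantees depend on the error in operator norm. We ask whether another loss can do better. We consider all deterministic population losses that see the dependence between the variables only through the learned features, and we compare their minimizers with the best available model, in the worst case over distributions and finite model classes. The NCP loss, without its orthonormality penalty, loses a factor of at most $\sqrt{2d+1}$, and every such loss loses at least $\sqrt{2d}$. If $K$ networks are trained and their features pooled, the optimal factor lies between $\sqrt H$ and $11\sqrt H$, where $H$ is the least integer with $\binom{H+K}{K}>2d$. It therefore has order $d^{1/(2K)}$ for fixed $K$, and a constant factor requires $d^{\Omega(1)}$ networks. The upper bound is attained by a sequence of Schatten-norm losses and extends to finite samples for jointly sub-Gaussian features.

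## 1 Introduction

We consider the task of learning the conditional law of $Y$ given $X$ from a class of models that may not contain the truth. The NCP method of Kostic et al. (2024a) approaches this task by learning $d$ features of each variable and assembling them into a low-rank approximation of the conditional expectation operator. A single trained model then supplies conditional probabilities, moments and confidence regions.

Two results support NCP. Theorem 1 of Kostic et al. (2024a) identifies the truncated singular value decomposition (SVD) as the unconstrained optimum of the loss. Their Theorem 2 bounds the error on conditional probabilities by the *operator-norm* error of the trained model. When the class cannot express the truncated SVD, the two results do not connect. The loss sums errors over all directions, and the guarantee depends on the worst direction. A natural way to improve the method would be to change the loss, or to train further networks that repair the first.

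**Contributions** We determine how much can be gained in this way. Our results concern the worst case over distributions with a compact operator and over finite classes. They cover every deterministic loss built from the models, the marginals and the joint law of the features (Definition 1).

- **(a)** With one network, no such loss guarantees less than $\sqrt{2d}$ times the best operator-norm error in the class. The unpenalized NCP loss guarantees $\sqrt{2d+1}$, so it is optimal up to a factor $1+1/(4d)$.
- **(b)** With $K$ networks, trained jointly or in sequence, we find the optimal factor up to an absolute constant, for all $K$ and $d$. The method that attains it has no tuning parameter.
- **(c)** The gap is visible on events. A class can contain a model with operator-norm error $O(d^{-1/2})$ while a one-network minimizer misjudges a conditional probability by $1/2$.

**Paper organization** Section 2 discusses earlier work. Section 3 defines the class of losses and states the main results. Section 4 describes the training method, and Section 5 gives its finite-sample guarantee. Section 6 contains two further hard examples. The main proofs are in the supplemental material.

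## 2 Related works

Many objectives have been proposed for learning singular functions of conditional expectation operators. They include deep CCA (Andrew et al., 2013), VAMP scores (Wu and Noé, 2020), the spectral contrastive loss (HaoChen et al., 2021), DPNets (Kostic et al., 2024b) and nested low-rank losses (Ryu et al., 2024). Dai et al. (2026) give a unified account, and Ramos et al. (2026) optimize the least-squares objective by functional Newton updates. Saunshi et al. (2022) show that representations with the same contrastive loss can behave very differently downstream. We know of no earlier result that compares all such objectives under misspecification.

The closest work is that of Amortila et al. (2024) on regression. They show that least squares can amplify a uniform misspecification error, examine several other specific estimators, and remove the amplification with a min–max procedure. Their example opposes a small error spread everywhere to a large error in one place, and ours use the same opposition. Our lower bound applies to all feature-based losses at once and to any number of networks, and it has a matching upper bound. The difficulty caused by unknown best achievable risks also motivates minimax regret optimization (Agarwal and Zhang, 2022).

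We borrow three arguments. The bound $\sqrt{2d+1}$ adapts the proof of the reverse Eckart–Young theorem of Gu (2015, Theorem 3.4). Proposition 1 is the minimum distance argument of Yatracos (1985). Lemma 1 is a form of the bound of Grohe et al. (2018) on weak colouring numbers of graphs of bounded treewidth; see also van den Heuvel et al. (2017, Theorem 2.1).

## 3 Operator approach to misspecification

Let $(X,Y)$ have joint law $\rho$ and marginals $\mu,\nu$. The deflated conditional expectation operator $\mathsf D:L^2_\nu\to L^2_\mu$ is
$$[\mathsf Dg](x)=\mathbb E[g(Y)\mid X=x]-\mathbb E[g(Y)].$$
As in Kostic et al. (2024a), we assume throughout that $\mathsf D$ is compact. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{p}$ for the Schatten $p$-norm. An estimate $\widehat{\mathsf D}$ induces the conditional probabilities
$$\widehat p(B\mid A)=\nu(B)+\langle \mathbb 1_A,\widehat{\mathsf D}\mathbb 1_B\rangle/\mu(A).$$
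By the Cauchy–Schwarz inequality,
$$\big|\mathbb P[Y\in B\mid X\in A]-\widehat p(B\mid A)\big|\le\|\mathsf D-\widehat{\mathsf D}\|\sqrt{\nu(B)/\mu(A)}.\tag{1}$$

**Models** A model $\theta$, also called a network, consists of at most $d$ triples $(\sigma_i^\theta,u_i^\theta,v_i^\theta)$, with $\sigma_i^\theta\ge0$ and square-integrable features $u_i^\theta(x)$ and $v_i^\theta(y)$. With bars denoting centering, set
$$\mathsf D_\theta=\sum_i\sigma_i^\theta\,\overline u_i^\theta\otimes\overline v_i^\theta,\qquad \varepsilon(\theta)=\|\mathsf D-\mathsf D_\theta\|.$$
For a finite class $\Theta$, let $\theta^\star$ minimize $\varepsilon$, and put $\varepsilon^\star=\varepsilon(\theta^\star)$. The NCP objective is the sum of
$$\mathcal L(\theta)=\|\mathsf D_\theta\|_2^2-2\operatorname{tr}(\mathsf D_\theta^*\mathsf D)$$
and a penalty that vanishes for centered orthonormal features.

For such features, the part of the NCP guarantee that does not vanish with the sample size is governed by $\sigma^\star_{d+1}+\mathcal E_\theta$. Here $\sigma^\star_{d+1}$ is the $(d+1)$-th singular value of $\mathsf D$, and $\mathcal E_\theta$ is the operator-norm distance from $\mathsf D_\theta$ to the rank-$d$ truncated SVD. Since $\sigma^\star_{d+1}\le\varepsilon(\theta)$, the triangle inequality gives
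$$\varepsilon(\theta)\le\sigma^\star_{d+1}+\mathcal E_\theta\le3\varepsilon(\theta).$$
So $\varepsilon(\theta)$ is the quantity that training must control.

**Feature-based losses** The *record* of a tuple $(\theta_1,\dots,\theta_K)$ consists of the models themselves, the marginals $\mu,\nu$, and the joint law of $(u^{\theta_k}(X),v^{\theta_k}(Y))_{k\le K}$ under $\rho$.

**Definition 1.** A *$K$-network method* consists of two deterministic maps on records, fixed before $\rho$ and $\Theta$ are chosen.

- The *loss* takes values in a totally ordered set.
- The *read-out* returns an integral operator $\widehat{\mathsf D}$ whose kernel is a square-integrable function of the features of the $K$ models.

The method has *factor $C$* if $\|\mathsf D-\widehat{\mathsf D}\|\le C\varepsilon^\star$ for every $\rho$, every finite $\Theta$, and every minimizer of the loss over $\Theta^K$. Let $C^\star(K,d)$ be the infimum of the factors of all such methods.

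The loss need not be continuous or have the form of an expectation, and the read-out may be nonlinear. Our first result concerns one network.

**Theorem 1.** Every minimizer $\widehat\theta$ of $\mathcal L$ over a finite class satisfies
$$\varepsilon(\widehat\theta)\le\sqrt{2d+1}\,\varepsilon^\star.$$
No one-network method has a factor below $\sqrt{2d}$, even on classes of two models.

For integers $K,N\ge1$, define
$$H(K,N)=\min\Big\{h\ge1:\ \binom{h+K}{K}>N\Big\}.$$
The following is our main result.

**Theorem 2.** For all $K,d\ge1$,
$$\sqrt{H(K,2d)}\ \le\ C^\star(K,d)\ \le\ 11\sqrt{H(K,2d)}.$$
The lower bound already holds on finite spaces, with $\operatorname{rank}\mathsf D\le d$ and $|\Theta|\le K+1$. In these instances every model has centered orthonormal features with values $\pm1$ and defines a nonnegative joint density.

The proofs are in Appendices A and B. The main regimes, as $d\to\infty$, are as follows.

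| Number of networks | $H(K,2d)$ | Order of $C^\star(K,d)$ |
|---|---|---|
| $K=1$ | $2d$ | $\sqrt d$ |
| $K$ fixed | $\sim(2d\,K!)^{1/K}$ | $d^{1/(2K)}$ |
| $K=\lceil\log 2d\rceil$ | $\asymp\log d$ | $\sqrt{\log d}$ |
| $K\ge d^{a}$, with $a>0$ fixed | at most $1+1/a$ | constant |

Since $\binom{h+K}{K}\le(K+1)^h$, a factor $C$ requires
$$K>(2d)^{1/C^2}-1.\tag{2}$$

The obstruction is that a record shows how much dependence the features capture in each direction, but not how much there was to capture. A model that captures little in some direction may be optimal there, or may have missed a large effect.

**Comparison to previous methods** Definition 1 covers the population versions of the spectral objectives listed in Section 2, and InfoNCE with a separable critic at any batch size. It allows penalties on the parameters and penalties involving one marginal, such as weight decay, orthonormality and reconstruction terms. It also covers $K$ rounds of training in which each loss depends on the earlier networks. Indeed, if we order the vector of the $K$ losses lexicographically, each minimizer is a possible run of the sequential procedure. Tie-breaking rules based on the record can be encoded in the same way, so the lower bound does not rely on ties.

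## 4 Training with several networks

The upper bound in Theorem 2 is attained by Algorithm 1. Each new network is rewarded for the dependence it adds to the earlier ones. The reward is a Schatten norm whose exponent grows with the stage, up to a cap.

> **Algorithm 1: Stagewise Schatten training**
>
> Set $P_0=0$, $Q_0=0$ and $\ell=\lceil\log 2d\rceil$. For $k=1,\dots,K$:
>
> 1. Set $p=\min(k,\ell)$.
> 2. For $\theta\in\Theta$, let $P$ and $Q$ be the orthogonal projections onto the spans of the centered $X$-features and $Y$-features of $\theta_1,\dots,\theta_{k-1},\theta$.
> 3. Choose $\theta_k$ to maximize
> $$\mathcal S_k(\theta)=\|(P-P_{k-1})\mathsf DQ\|_{2p}^{2p}+\|P\mathsf D(Q-Q_{k-1})\|_{2p}^{2p},$$
> and call the corresponding projections $P_k,Q_k$.
>
> Return $\widehat{\mathsf D}=P_K\mathsf DQ_K$.

**Computing the scores** Orthonormalize the new features against the old ones and form the cross-covariance matrix of all the features. The two operators in $\mathcal S_k$ are the new rows and the new columns of this matrix. Thus $\mathcal S_k$ is a function of the record. The first stage minimizes the NCP loss of the whitened model.

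**Performing inference** The output has rank at most $Kd$ and can be used in (1). Its rank-$d$ truncated SVD has error at most
$$2\|\mathsf D-\widehat{\mathsf D}\|+\sigma^\star_{d+1}\le23\sqrt{H(K,2d)}\,\varepsilon^\star,$$
so the final latent dimension can be kept at $d$.

**Beyond loss minimization** The barrier disappears if a model may be tested against every competitor. Let $P_{\theta,\theta'}$ and $Q_{\theta,\theta'}$ project onto the pooled centered features of two models.

**Proposition 1.** If $\widehat\theta$ minimizes $\max_{\theta'\in\Theta}\|P_{\theta,\theta'}(\mathsf D-\mathsf D_\theta)Q_{\theta,\theta'}\|$ over a finite class $\Theta$, then $\varepsilon(\widehat\theta)\le3\varepsilon^\star$.

*Proof.* The criterion is at most $\varepsilon^\star$ at $\theta^\star$, hence also at $\widehat\theta$. Both $\mathsf D_{\widehat\theta}$ and $\mathsf D_{\theta^\star}$ are therefore within $\varepsilon^\star$ of $P_{\widehat\theta,\theta^\star}\mathsf DQ_{\widehat\theta,\theta^\star}$. So they are within $2\varepsilon^\star$ of each other. ∎

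This criterion uses only records of pairs, but its inner maximum places it outside Definition 1. By (2), matching it by loss minimization takes more than $(2d)^{1/9}-1$ networks.

## 5 Statistical guarantees

We now run Algorithm 1 on the empirical distribution of $n$ independent samples from $\rho$. It returns the kernel
$$\sum_{i,j}\widehat{\operatorname{Cov}}(\widehat f_i,\widehat g_j)\,\widehat f_i(x)\,\widehat g_j(y),$$
where $(\widehat f_i)$ and $(\widehat g_j)$ are the selected features after empirical centering and orthonormalization. Let $\widehat{\mathsf D}_n$ be the operator with this kernel.

**Assumption 1.** There is $\kappa\ge1$ such that, for any $K+1$ models in $\Theta$, every linear combination $f$ of their centered $X$-features satisfies $\|f(X)\|_{\psi_2}\le\kappa\|f\|_{L^2_\mu}$. The same holds for the $Y$-features. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

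For a large enough constant $C_\kappa$ depending only on $\kappa$, set
$$\eta_n(\delta)=C_\kappa\sqrt{\frac{K(d+\log|\Theta|)+\log(2/\delta)}{n}}.$$

**Theorem 3.** Let $\Theta$ be finite, let Assumption 1 hold, and suppose $\eta_n(\delta)\le1/2$. With probability at least $1-\delta$,
$$\|\mathsf D-\widehat{\mathsf D}_n\|\le35\sqrt{H(K,2d)}\,\big(\varepsilon^\star+10\,\eta_n(\delta)\big).$$

**Discussion** The features are selected and the operator is estimated on the same sample. No spectral gap is needed, and the bound involves the best model in the class in place of the unknown error of the trained one. Through (1), it controls all pairs of events simultaneously.

## 6 Examples

**A constant error on an event** The instances behind Theorem 2 are tuned for the best ratio, and their errors are small. The next example makes the error large. It also lets the loss see all of $Y$, so it covers conditional maximum likelihood on top of the features of $X$.

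**Theorem 4.** Let $m=\lceil d/2\rceil$. Consider any deterministic loss on records of $K$ models, where records are enlarged by the joint law of $(u^{\theta_1}(X),\dots,u^{\theta_K}(X),Y)$. There are a distribution with $\operatorname{rank}\mathsf D\le d$, a class of at most $K+1$ models, and a minimizer of the loss with the following properties.

1. The best model has $\varepsilon^\star\le1.2/\sqrt{H(K,m)}$.
2. For every predictor $\widehat p(\cdot\mid x)$ that depends on $x$ only through the minimizer's features, there are events with $\mu(A)\ge1/(8m)$ and $\nu(B)=1/(2m)$ such that
$$\big|\mathbb P[Y\in B\mid X\in A]-\mathbb E[\widehat p(B\mid X)\mid X\in A]\big|\ge\tfrac12.$$

By (1), the best model errs by at most $2\varepsilon^\star$ on these events. For $K=1$ this is $O(d^{-1/2})$.

**One instance for all symmetric procedures** In Theorem 2 the instance depends on the loss. For a natural subclass, a single instance suffices and randomization does not help. Call a loss *symmetric* if it depends only on the joint law of $(\sigma^{\theta_i},u^{\theta_i}(X),v^{\theta_i}(Y))_i$ and is unchanged when the triples of a model are reordered. The losses of NCP and Algorithm 1 are symmetric.

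At each of $K$ stages, a *symmetric procedure* chooses a symmetric loss, possibly at random and depending on the past. It then draws $\theta_k$ uniformly from the minimizers, with the earlier models frozen.

**Theorem 5.** For all $K,d\ge1$ and $\delta\in(0,1)$, there are a distribution and a finite class, in which models may be repeated, with $\varepsilon^\star>0$ and the following property. Every $K$-stage symmetric procedure, with any read-out, satisfies
$$\|\mathsf D-\widehat{\mathsf D}\|\ge(1-\delta)\sqrt{H(K,d)}\,\varepsilon^\star$$
with probability at least $1-\delta$.

## 7 Conclusion

Among deterministic feature-based losses, the least-squares loss of NCP has an essentially optimal worst-case factor. Training more networks helps: two networks reduce the order from $d^{1/2}$ to $d^{1/4}$, and logarithmically many reduce it to $\sqrt{\log d}$. A constant factor requires polynomially many networks, or a step outside this framework such as min–max selection.

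These results assume global optimization and concern the worst case over classes. They do not show that a particular architecture suffers the full factor. We leave open the optimal factor for general randomized losses.

## References

- Agarwal, A. and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *COLT*.
- Amortila, P., Cao, T. and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Andrew, G., Arora, R., Bilmes, J. and Livescu, K. (2013). Deep canonical correlation analysis. *ICML*.
- Dai, B., Li, N. and Schuurmans, D. (2026). Spectral ghost in representation learning. arXiv:2601.20154.
- Grohe, M., Kreutzer, S., Rabinovich, R., Siebertz, S. and Stavropoulos, K. (2018). Coloring and covering nowhere dense graphs. *SIAM J. Discrete Math.*
- Gu, M. (2015). Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.* Numbering as in arXiv:1408.2208.
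- HaoChen, J. Z., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- van den Heuvel, J., Ossona de Mendez, P., Quiroz, D., Rabinovich, R. and Siebertz, S. (2017). On the generalised colouring numbers of graphs that exclude a fixed minor. *European J. Combin.* arXiv:1602.09052.
- Kostic, V. R., Lounici, K., Pacreau, G., Turri, G., Novelli, P. and Pontil, M. (2024a). Neural conditional probability for uncertainty quantification. *NeurIPS*. arXiv:2407.01171.
- Kostic, V. R., Novelli, P., Grazzi, R., Lounici, K. and Pontil, M. (2024b). Learning invariant representations of time-homogeneous stochastic dynamical systems. *ICLR*.
- Ramos, T., Fröhlich, A., Perazzo, D. and Pontil, M. (2026). Learning conditional expectation operators via functional Newton updates. arXiv:2609.35598.
- Ryu, J. J., Xu, X., Erol, H. S. M., Bu, Y., Zheng, L. and Wornell, G. W. (2024). Operator SVD with neural networks via nested low-rank approximation. *ICML*.
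- Saunshi, N. et al. (2022). Understanding contrastive learning requires incorporating inductive biases. *ICML*.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- Wu, H. and Noé, F. (2020). Variational approach for learning Markov processes from time series data. *J. Nonlinear Sci.*
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*

# Supplemental material

- Appendix A proves the lower bounds in Theorems 1 and 2, and Theorems 4 and 5.
- Appendix B proves the upper bounds in Theorems 1 and 2, and Theorem 3.

## A Proofs of the lower bounds

Inequalities, maxima and positive parts of vectors are coordinatewise. We write $\mathbf e_c$ for a standard basis vector.

### A.1 Two combinatorial lemmas

**Lemma 1** (after Grohe et al., 2018). Consider a finite directed graph whose vertices are created one at a time and whose arcs point to older vertices. Suppose that each out-neighbourhood $O(a)$ has at most $K$ vertices, any two of which are joined by an arc. Then at most $\binom{h+K}{K}$ vertices can be reached from a given vertex in at most $h$ steps, counting the vertex itself.

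*Proof.* Fix a starting vertex $a_0$ and a reachable target. Among the shortest paths $a_0,\dots,a_r$ to the target, choose one with the least sum of creation times. Let $i_t\in\{1,\dots,K\}$ be the position of $a_{t+1}$ in $O(a_t)$, listed from oldest to youngest. We claim that $i_t\le i_{t+1}$.

Let $b\in O(a_t)$ be older than $a_{t+1}$. These two vertices are joined, so $b\in O(a_{t+1})$. We have $b\ne a_{t+2}$, because the path is shortest. Suppose $b$ were younger than $a_{t+2}$. Both lie in $O(a_{t+1})$, so there would be an arc $b\to a_{t+2}$, and replacing $a_{t+1}$ by $b$ would reduce the sum of creation times. Thus every such $b$ precedes $a_{t+2}$ in $O(a_{t+1})$, which proves the claim.

The sequence $(i_0,\dots,i_{r-1})$ determines the target. The number of nondecreasing sequences of length at most $h$ is $\sum_{r=0}^h\binom{r+K-1}{r}=\binom{h+K}{K}$. ∎

**Lemma 2.** Let $H=H(K,N)$ and $h=H-1$. Let $F$ map $K$-tuples of vectors in $\{0,\dots,h\}^N$ into a totally ordered set. There are vectors $z^1,\dots,z^K,z^\circ\in\{0,\dots,h\}^N$ and a coordinate $c$ such that, with $w=\max_kz^k$ and $z=w+H\mathbf e_c$:

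1. $(z^1,\dots,z^K)$ minimizes $F$ over $\{z^1,\dots,z^K,z^\circ\}^K$;
2. $w_c=0$;
3. $0\le z-z^\circ\le1$.

*Proof.* The definition of $H$ gives $\binom{h+K}{K}\le N$. We grow a graph as in Lemma 1. Each vertex $a$ carries a label $z(a)\in\{0,\dots,h\}^N$ and at most one colour in $\{1,\dots,N\}$. We keep a current $K$-tuple of vertices, any two of which are equal or joined, and we maintain the property

$(\ast)$ if $z(a)_j>0$, a vertex of colour $j$ can be reached from $a$ in at most $h-z(a)_j$ steps.

Start with one uncoloured vertex with label $0$, repeated $K$ times.

At each step, add a vertex $a$ with arcs to the vertices of the current tuple. Let $w$ be the maximum of their labels. If $w_j\ge1$, then by $(\ast)$ a vertex of colour $j$ other than $a$ can be reached from $a$ in at most $1+h-w_j\le h$ steps. By Lemma 1 there are at most $N-1$ such vertices. Hence some coordinate $c$ has $w_c=0$. Give $a$ the colour $c$ and the label
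$$z(a)=(w-1)_++h\,\mathbf e_c.$$
Property $(\ast)$ holds for $a$. For $j=c$ use $a$ itself, and for $j\neq c$ use the path of length at most $1+h-w_j$ just described.

Consider all $K$-tuples formed from $a$ and the vertices of the current tuple. If the labels of the current tuple minimize $F$ among these, stop and take $z^\circ=z(a)$. Statements 1–3 then hold. Otherwise, replace the current tuple by one with a strictly smaller value of $F$. Its vertices are again pairwise equal or joined. The domain of $F$ is finite, so the process stops. ∎

### A.2 Lower bounds in Theorems 1 and 2

Let $N=2d$, $H=H(K,N)$ and $q\in(0,1)$. A *ladder* is a stationary Markov chain $(\alpha_0,\dots,\alpha_H)$ of uniform signs with $\mathbb E[\alpha_{i+1}\mid\alpha_i]=q\alpha_i$. For $i\le i'$ it satisfies
$$\mathbb E[\alpha_{i'}\mid\alpha_0,\dots,\alpha_i]=q^{i'-i}\alpha_i.\tag{3}$$

**The family.** Under $\mu$, let $X=(\alpha^1,\dots,\alpha^d)$ consist of independent ladders. Under $\nu$, let $Y=(\beta^1,\dots,\beta^d)$ have the same law. For $z\in\{0,\dots,H\}^{2d}$, define the model $\theta_z$ by
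$$u^z_j=\alpha^j_{z_j},\qquad v^z_j=\beta^j_{z_{d+j}},\qquad\sigma^z_j=d^{-1}q^{2H-z_j-z_{d+j}},\qquad j\le d.$$
These features are centered, orthonormal and $\pm1$-valued. The function $p_z=1+\sum_j\sigma_j^zu_j^zv_j^z$ is nonnegative. So $\rho_z=p_z\cdot(\mu\times\nu)$ is a joint law with marginals $\mu,\nu$, and its deflated operator is $\mathsf D_{\theta_z}$.

Let $\mathcal F_w$ be generated by the variables $\alpha^j_i$ with $i\le w_j$ and $\beta^j_i$ with $i\le w_{d+j}$. By (3),
$$\mathbb E_{\mu\times\nu}[p_z\mid\mathcal F_w]=p_w\qquad\text{whenever }w\le z.\tag{4}$$
The features of $(\theta_{z^1},\dots,\theta_{z^K})$ are $\mathcal F_w$-measurable for $w=\max_kz^k$. Hence this tuple has the same record under every $\rho_z$ with $z\ge w$.

**The instance.** Given a method, let $F(z^1,\dots,z^K)$ be the loss of this common record. Apply Lemma 2, and take
$$\rho=\rho_z,\qquad\Theta=\{\theta_{z^1},\dots,\theta_{z^K},\theta_{z^\circ}\}.$$
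All the indices in this class are at most $z$, so the loss on $\Theta^K$ is given by $F$. Thus $(\theta_{z^1},\dots,\theta_{z^K})$ is a minimizer.

**The best model is accurate.** Put $\gamma=\sqrt{1-q^2}$. Fix $j$, and write $u,v$ for the $j$-th features of $\theta_z$ and $u',v'$ for those of $\theta_{z^\circ}$. Since $0\le z-z^\circ\le1$, we have
$$u=au'+r,\qquad v=bv'+s,\qquad\sigma_j^{z^\circ}=ab\,\sigma_j^z,$$
where $a,b\in\{q,1\}$, $r\perp u'$, $s\perp v'$ and $\|r\|,\|s\|\le\gamma$. The $j$-th term of $\mathsf D-\mathsf D_{\theta_{z^\circ}}$ is
$$\sigma_j^z\,(a\,u'\otimes s+b\,r\otimes v'+r\otimes s).$$
The first two summands have orthogonal left vectors and orthogonal right vectors, so their sum has norm at most $\gamma$. Terms with different $j$ act between mutually orthogonal subspaces. Therefore
$$\varepsilon^\star\le(\gamma+\gamma^2)/d.\tag{5}$$

**The minimizer is inaccurate.** Suppose $c\le d$; the other case follows by exchanging $X$ and $Y$. Put $f=\alpha^c_H-q^H\alpha^c_0$, so that $\|f\|^2=1-q^{2H}$. Since $w_c=0$, equation (3) and the independence of the ladders show that $f$ is orthogonal to every function of the selected $X$-features. Hence $\widehat{\mathsf D}^*f=0$. Since $z_c=H$, we also have $\mathsf D^*f=\sigma_c^z\|f\|^2v_c^z$ and $\sigma^z_c\ge q^H/d$. It follows that
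$$\|\mathsf D-\widehat{\mathsf D}\|\ge q^H\sqrt{1-q^{2H}}\,/\,d.\tag{6}$$

By (5) and (6), every factor of the method is at least $q^H\sqrt{1-q^{2H}}/(\gamma+\gamma^2)$. This tends to $\sqrt H$ as $q\uparrow1$, which proves the lower bound in Theorem 2. For Theorem 1, note that $H(1,2d)=2d$. ∎

### A.3 Proof of Theorem 4

Let $H=H(K,m)$ and choose $q$ with $q^H=1/2$. Under $\mu$, let $X=(I,\alpha)$, where $I$ is uniform on $\{1,\dots,m\}$ and $\alpha$ is an independent ladder. Under $\nu$, let $Y=(J,\beta)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$. For $z\in\{0,\dots,H\}^m$, the function
$$p_z=m\,\mathbb 1_{\{I=J\}}\big(1+q^{H-z_I}\alpha_{z_I}\beta\big)$$
is the density of a joint law $\rho_z$ with these marginals.

Let $\chi_1,\dots,\chi_{m-1}$ be an orthonormal basis of the centered functions on $\{1,\dots,m\}$. The deflated operator of $\rho_z$ is $\mathsf D_{\theta_z}$, where $\theta_z$ consists of the $2m-1\le d$ triples
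$$\big(1,\chi_i(I),\chi_i(J)\big),\qquad\big(q^{H-z_j},\ \sqrt m\,\mathbb 1_{\{I=j\}}\alpha_{z_j},\ \sqrt m\,\mathbb 1_{\{J=j\}}\beta\big).$$
Identity (4) holds with $\mathcal F_w$ generated by $I$, $(\alpha_i)_{i\le w_I}$ and all of $Y$. So the enlarged record of a tuple is the same under every $\rho_z$ with $z$ above its indices. Apply Lemma 2 with $N=m$, and define the instance as in Appendix A.2.

The computation leading to (5), now with $s=0$, gives
$$\varepsilon^\star\le\sqrt{1-q^2}\le\sqrt{(\log4)/H}\le1.2/\sqrt H.$$

Consider the events
$$A_\pm=\{I=c,\ \alpha_0=1,\ \alpha_H=\pm1\},\qquad B=\{J=c,\ \beta=1\}.$$
Then $\mu(A_+)=3/(8m)$, $\mu(A_-)=1/(8m)$ and $\nu(B)=1/(2m)$. Since $z_c=H$, on $\{I=c\}$ we have $J=c$ and $\beta=\alpha_H$ almost surely. Thus $B$ has conditional probability $1$ given $A_+$, and $0$ given $A_-$.

Since $w_c=0$, all the selected $X$-features are constant on $A_+\cup A_-$. The predictor gives the same answer on both events, so it errs by at least $1/2$ on one of them. ∎

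### A.4 Proof of Theorem 5

Use the family of Appendix A.2 with $H=H(K,d)$ and with the last $d$ coordinates of every index fixed at $H$. Indices are then vectors in $\{0,\dots,H\}^d$. Put $h=H-1$.

Label $\binom{h+K}{K}\le d$ of the coordinates by the vectors $t\in\mathbb Z_{\ge0}^K$ with $|t|:=\sum_it_i\le h$. All the indices below vanish on the other coordinates. Let $f(t)$ be the position of the first nonzero entry of $t$, with $f(0)=K+1$. For $k\le K$ define
$$z^k_t=\begin{cases}0,&k<f(t),\\h-|t|+1,&k=f(t),\\h-|t|,&k>f(t),\end{cases}\qquad\text{and}\qquad z^{K+1}_t=h-|t|,\qquad z_t=h-|t|+1.$$
Take $\rho=\rho_z$. For $k\le K+1$, let the class contain $M^{K+1-k}$ copies of $\theta_{z^k}$, which we call models of type $k$. We have $z^k\le z$ and $z^k\ne z$ for every $k$, so $\varepsilon^\star>0$. Since $z-z^{K+1}\le1$, the bound (5) holds.

Fix $k\le K$. Outside the set $\{f\ge k\}$, the vectors $z^k$ and $z^{K+1}$ agree. Inside it, fix $t_{k+1},\dots,t_K$ with sum $h-i$, and let $t_k$ run through $0,\dots,i$. Then $z^{K+1}$ takes the values $i,i-1,\dots,0$, and $z^k$ takes the values $0,i,\dots,1$. So these two vectors differ by a permutation of $\{f\ge k\}$.

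These sets decrease with $k$. Hence, for every $l>k$, the vectors $z^k$ and $z^l$ differ by a permutation of $\{f\ge k\}$. That permutation preserves $z^1,\dots,z^{k-1}$, which vanish on this set.

By (4), the joint laws of the features can be computed under $\rho_{(H,\dots,H)}$. This law is invariant under permutations of the pairs $(\alpha^j,\beta^j)$. Therefore, if the first $k-1$ choices have types below $k$, a symmetric loss takes the same value on all candidates of type at least $k$. The $k$-th choice then has type above $k$ with probability at most $\sum_{i\ge1}M^{-i}=1/(M-1)$.

So, with probability at least $1-K/(M-1)$, no model of type $K+1$ is selected. On this event all the selected indices vanish at the coordinate $t=0$, where $z_t=H$. Thus (6) holds. Choose $M$ large and $q$ close to $1$. ∎

## B Proofs of the upper bounds

### B.1 A reminder on compact operators

Write $s_j$ and $\lambda_j$ for singular values and eigenvalues in decreasing order, padded with zeros. We use Weyl's inequalities. A perturbation of norm at most $a$ moves each of these values by at most $a$. If $R-R'$ has rank at most $r$, then $s_{j+r}(R')\le s_j(R)$.

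We also need a classical trace inequality of Rotfel'd type.

**Lemma 3.** Let $M_1,M_2\succeq0$ be compact, and let $\phi:[0,\infty)\to[0,\infty)$ be convex with $\phi(0)=0$. Then
$$\operatorname{tr}\phi(M_1)+\operatorname{tr}\phi(M_2)\le\operatorname{tr}\phi(M_1+M_2).$$

*Proof.* Define $Zx=(M_1^{1/2}x,M_2^{1/2}x)$. The operator $ZZ^*$ has diagonal blocks $M_1,M_2$, and it has the same nonzero eigenvalues as $Z^*Z=M_1+M_2$. For a unit vector $\xi$, Jensen's inequality gives $\phi(\langle\xi,ZZ^*\xi\rangle)\le\langle\xi,\phi(ZZ^*)\xi\rangle$. Sum this over eigenbases of $M_1$ and $M_2$ in the two summands. ∎

### B.2 Upper bound in Theorem 1

Choose finite-rank orthogonal projections $P,Q$ whose ranges contain the centered features of $\widehat\theta$ and $\theta^\star$, and a top singular pair of $\mathsf D-\mathsf D_{\widehat\theta}$. Put
$$R=P(\mathsf D-\mathsf D_{\widehat\theta})Q,\qquad R'=P(\mathsf D-\mathsf D_{\theta^\star})Q.$$
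Then $\|R\|_2^2-\|R'\|_2^2=\mathcal L(\widehat\theta)-\mathcal L(\theta^\star)\le0$, and $R-R'$ has rank at most $2d$. Hence
$$\varepsilon(\widehat\theta)^2=\|R\|_2^2-\sum_{j\ge2}s_j(R)^2\le\|R'\|_2^2-\sum_{j\ge2}s_{j+2d}(R')^2=\sum_{j\le2d+1}s_j(R')^2\le(2d+1)(\varepsilon^\star)^2.\qquad∎$$

### B.3 Upper bound in Theorem 2

The scores of Algorithm 1 make sense for any compact operator $T$ between Hilbert spaces in place of $\mathsf D$. A candidate is then a pair of subspaces of dimension at most $d$, one in each space.

**Proposition 2.** Let $\|T-T_\star\|\le\varepsilon$, where the ranges of $T_\star$ and $T_\star^*$ lie in the two subspaces of a candidate $\theta^\star$. If $\mathcal S_k(\theta_k)\ge\mathcal S_k(\theta^\star)$ at each stage $k\le K$, then
$$\|T-P_KTQ_K\|\le11\sqrt{H(K,2d)}\,\varepsilon.$$

Taking $T=\mathsf D$ and $T_\star=\mathsf D_{\theta^\star}$ gives the upper bound in Theorem 2.

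*Proof.* The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$, so by scaling we may assume $\varepsilon=1$. Put $N=2d$, $H=H(K,N)$ and
$$S=\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad\Pi_k=P_k\oplus Q_k,\qquad G_k=S(I-\Pi_k)S.$$
The operators $G_k\succeq0$ decrease with $k$. Since $S$ is within $1$ of an operator of rank at most $N$, we have $\lambda_{N+1}(G_k)\le1$.

The two terms of $T-P_KTQ_K=(I-P_K)T+P_KT(I-Q_K)$ have orthogonal ranges. Hence
$$\|T-P_KTQ_K\|^2\le2\|(I-\Pi_K)S\|^2=2\lambda_1(G_K).$$
It therefore suffices to prove that $\lambda_1(G_K)\le60H$.

**Step 1: the score is at most the true progress.** For a candidate at stage $k$, write $\Pi=P\oplus Q$ and $\Delta=\Pi-\Pi_{k-1}$. Then $\Delta$ is a projection of rank at most $N$, and
$$\mathcal S_k=\operatorname{tr}(\Delta S\Pi S\Delta)^p.$$
We have $\Delta S\Pi S\Delta\preceq\Delta S^2\Delta$, and the latter has the same nonzero eigenvalues as $S\Delta S$. For the selected candidate, $S\Delta S$ equals $E:=G_{k-1}-G_k$. Thus
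$$\operatorname{tr}E^p\ge\mathcal S_k(\theta_k),\qquad\operatorname{rank}E\le N.$$

**Step 2: the comparator has a large score.** For the candidate $\theta^\star$ we have $\|(I-\Pi)S\|\le1$. Therefore $\Delta S\Pi S\Delta$ is within $1$ of $\Delta S^2\Delta$, and $S\Delta S=G_{k-1}-S(I-\Pi)S$ is within $1$ of $G_{k-1}$. Weyl's inequality gives
$$\lambda_j(\Delta S\Pi S\Delta)\ge\lambda_j(G_{k-1})-2.$$
Together with Step 1, this yields
$$\operatorname{tr}E^p\ge\sum_{j\le N}\big(\lambda_j(G_{k-1})-2\big)_+^p.\tag{7}$$

**Step 3: a recursion.** Let $x_k\in\mathbb R^N$ have entries $\max\{\lambda_j(G_k),1\}$, and write $\operatorname{avg}$ for the average over the $N$ entries. Take $\phi(t)=(t^p-1)_+$. Since $\lambda_{N+1}(G_k)\le1$ and $\operatorname{rank}E\le N$,
$$\operatorname{tr}\phi(G_k)=N(\operatorname{avg}x_k^p-1),\qquad\operatorname{tr}\phi(E)\ge\operatorname{tr}E^p-N.$$
The first identity also holds with $k-1$ in place of $k$. Applying Lemma 3 to $G_{k-1}=G_k+E$ and using (7), we get
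$$\operatorname{avg}x_k^p\le\operatorname{avg}\big[x_{k-1}^p-(x_{k-1}-2)_+^p\big]+1.\tag{8}$$

**Step 4: the first $\ell$ stages.** Here $p=k$. For $x\ge1$ we have $x^k-(x-2)_+^k+1\le(2k+1)x^{k-1}$. By (8), induction and the arithmetic–geometric mean inequality,
$$\operatorname{avg}x_k^k\le\prod_{i=1}^k(2i+1)\le(k+2)^k\qquad\text{for }k\le\min(K,\ell).\tag{9}$$

Suppose $K\le\ell$. The definition of $H$ gives
$$N<\binom{H+K}{K}\le\min\Big\{2^{H+K},\ \big(e(H+K)/K\big)^K\Big\}.$$
The first bound and $K<\log N+1$ give $H+1>(1/\log2-1)\log N$. Hence $\log N<5H$ and $K\le6H$. The second bound and (9) now give
$$\lambda_1(G_K)\le(K+2)N^{1/K}\le3e(H+K)\le21eH\le60H.$$

**Step 5: the remaining stages.** Suppose $K>\ell$. For $k\ge\ell$ put $m_k=(\operatorname{avg}x_k^\ell)^{1/\ell}$. This sequence is nonincreasing, and $m_\ell\le\ell+2$ by (9). Moreover $\lambda_1(G_K)\le N^{1/\ell}m_K\le e\,m_K$. So it is enough to prove $m_K\le12H$.

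Assume that $m_K>12H$, and put $y=\ell/H$. Then $\ell+2>12H$, so $y>10$. Minkowski's inequality gives $\operatorname{avg}(x_{k-1}-2)_+^\ell\ge(m_{k-1}-2)^\ell\ge2$. Thus, for $\ell<k\le K$, (8) implies
$$m_k^\ell\le m_{k-1}^\ell-\tfrac12(m_{k-1}-2)^\ell\le m_{k-1}^\ell\big(1-\tfrac12e^{-y/3}\big).$$
The last step uses $1-2/m_{k-1}\ge1-1/(6H)\ge e^{-1/(3H)}$. Taking logarithms and summing over $k$,
$$\frac{K-\ell}{2\ell}\,e^{-y/3}\le\log\frac{m_\ell}{m_K}\le\log\frac{3\ell}{12H}\le\frac y4.$$
This gives $K/H\le y+\frac12y^2e^{y/3}$.

On the other hand, $e^{\ell-1}<N<\binom{H+K}{H}\le\big(e(1+K/H)\big)^H$, so $1+K/H>e^{y-2}$. Combining the two bounds,
$$e^{2-y}\big(1+y+\tfrac12y^2e^{y/3}\big)>1.$$
The left side is decreasing on $[10,\infty)$ and is below $1/2$ at $y=10$. This contradiction completes the proof. ∎

### B.4 Proof of Theorem 3

We use the following result (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $W_1,\dots,W_n$ be independent copies of $W\in\mathbb R^r$, and suppose $\|\langle W,a\rangle\|_{\psi_2}\le\kappa'$ for all unit vectors $a$. Then, with probability at least $1-2e^{-t}$,
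$$\Big\|\frac1n\sum_iW_iW_i^\top-\mathbb E\,WW^\top\Big\|\le\max(\zeta,\zeta^2),\qquad\zeta=C(\kappa')\sqrt{(r+t)/n}.$$

**Concentration.** For any $K+1$ models, choose orthonormal bases $(f_i)$ and $(g_j)$ of the spans of their centered features. Let $\Sigma$ be their cross-covariance matrix, so that $\|\Sigma\|\le1$. Apply the result to $W=(1,(f_i(X))_i,(g_j(Y))_j)$, and take a union bound over the $|\Theta|^{K+1}$ tuples.

Put $\eta=\eta_n(\delta)$. With probability at least $1-\delta$, for every tuple, the empirical mean vectors of both bases have norm at most $\eta$, and the empirical covariance matrices satisfy
$$\|\widehat\Sigma_x-I\|\le\eta,\qquad\|\widehat\Sigma_y-I\|\le\eta,\qquad\|\widehat\Sigma-\Sigma\|\le\eta.$$
We work on this event, with the tuple $(\theta_1,\dots,\theta_K,\theta^\star)$.

**Comparing the two geometries.** Identify a matrix $M$ with the kernel $\sum_{i,j}M_{ij}f_i\otimes g_j$. Its population operator norm is $\|M\|$. After empirical centering, its operator norm under the empirical marginals is
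$$\|M\|_{\rm emp}=\|\widehat\Sigma_x^{1/2}M\widehat\Sigma_y^{1/2}\|\in\big[\tfrac12\|M\|,\ \tfrac32\|M\|\big].$$
Let $T$ be the compression of the empirical deflated operator to these two spans. It corresponds to the matrix $\widetilde M=\widehat\Sigma_x^{-1}\widehat\Sigma\widehat\Sigma_y^{-1}$. Each inverse has norm at most $2$ and is within $2\eta$ of $I$, so $\|\widetilde M-\Sigma\|\le10\eta$. The matrix $M_\star$ of $\mathsf D_{\theta^\star}$ satisfies $\|\Sigma-M_\star\|\le\varepsilon^\star$. Hence
$$\|\widetilde M-M_\star\|\le\varepsilon^\star+10\eta.$$

**Applying Proposition 2.** At each stage, the empirical scores of $\theta_k$ and $\theta^\star$ are their scores for $T$. So Proposition 2 applies in the empirical inner products, with $\varepsilon=\frac32(\varepsilon^\star+10\eta)$. The matrix $\widehat M$ of the output therefore satisfies
$$\|\widetilde M-\widehat M\|\le2\|\widetilde M-\widehat M\|_{\rm emp}\le33\sqrt{H(K,2d)}\,(\varepsilon^\star+10\eta).$$

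The empirical deflated operator is a contraction, so $\|\widehat M\|\le2\|\widehat M\|_{\rm emp}\le2$. Replacing population centering by empirical centering thus changes the output by at most $2(2\eta+\eta^2)\le5\eta$. The triangle inequality through $M_\star$, $\widetilde M$ and $\widehat M$ gives
$$\|\mathsf D-\widehat{\mathsf D}_n\|\le2\varepsilon^\star+15\eta+33\sqrt{H(K,2d)}\,(\varepsilon^\star+10\eta)\le35\sqrt{H(K,2d)}\,(\varepsilon^\star+10\eta).\qquad∎$$
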